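# Virtual Implementation without Incentive Compatibility: Maxmin Players with Slightly Ambiguous Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a mechanism designer can achieve when the players judge actions by their worst case and face a small amount of ambiguity about each other's valuations. We study quasi-linear environments with finitely many allocations and bounded private values. The players may hold arbitrary beliefs about the approximate valuations of the others and about the others' information. We assume only that a valuation cannot be located, even probabilistically, within a convex set of diameter at least $\delta$.

For every $\delta,\varepsilon>0$ and every individually rational rule that runs no deficit, we construct one static mechanism that serves all such type spaces. It has a unique equilibrium, pure or mixed, under Wald's principle and under each of its refinements, including MINthenMAX. This equilibrium yields exactly the outcome of the rule with probability at least $1-\varepsilon$, measured by any reference distribution fixed in advance. The mechanism never runs a deficit, and it violates ex-post individual rationality by less than $\varepsilon$ in expectation over its own lotteries. No incentive condition is imposed on the rule.

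For private goods with free disposal, we extend the result to neighborhoods of a type-independent prior and to sets of priors with bounded densities. Applications include nearly efficient bilateral trade and nearly full surplus extraction.

**Keywords:** Type ambiguity, Wald's MiniMax principle, MINthenMAX equilibrium, Virtual implementation, Bilateral trade

## 1 Introduction

Private information limits what a group can agree on. A Bayesian buyer and seller with independent, overlapping values cannot trade efficiently without a subsidy [15]. If the mechanism must work whatever they believe, essentially only posted prices remain [14]. These conclusions assume that a player holds a probability distribution over every detail of his opponent's valuation. In this work we show that they fail for pessimistic players as soon as the finest details are ambiguous.

### Mechanisms under type ambiguity

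Nehama [16] studied games in which a player knows only a set of possible types of his opponents. He argued that Wald's principle, MIN, leaves too many equilibria, and he axiomatized a refinement, MINthenMAX, that breaks ties by the best case. For bilateral trade by price announcements, he showed that a MINthenMAX equilibrium uses at most two prices. Among his future directions are implementation that is robust to the choice of refinement, the designer's gain from ambiguity, and information that varies between types.

Several positive results are known for players who are completely ignorant. For such players, efficient allocations are incentive compatible [8] and, if individually rational, implementable in maximin equilibrium [7]. Guo and Yannelis [13] give necessary and almost sufficient conditions for full implementation with maxmin players, and apply them to efficient rules under Wald's preferences. Archbold, de Keijzer and Ventre [2] show that a few designated bid profiles suffice to control a bidder's worst and best cases.

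With less ambiguity, the known results are more specific. Wolitzky [19] characterizes when exactly efficient trade is possible between players who know each other's expected values. Song [17] obtains efficiency from a little ambiguity when the players are informationally small. Bose and Daripa [5] extract almost all the surplus in a dynamic auction. Another line of work lets the designer create the ambiguity himself [6, 9, 12, 18].

Our main result (Theorem 5) applies to *every* individually rational rule with no deficit, and to any positive amount of ambiguity in the sense of Definition 2. The mechanism is static and unambiguous, does not depend on the players' beliefs, and has a unique equilibrium. The price is an error of $\varepsilon$, both in the probability of the right outcome and in individual rationality. We know of no earlier result that combines these features. For Bayesian players, even approximate belief-free implementation requires ex-post incentive compatibility [4].

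### Rare vetoes

Consider a rule that trades at the average of the two reported values. Suppose that a trader vetoes the trade whenever his value lies in a fixed set that has small measure but meets every interval of length $\delta$. Vetoes are then rare, yet each trader's worst case is that his opponent vetoes. Shading a bid does not improve that case, so a very small reward for honesty decides his action.

This gives one good equilibrium. The difficulty is to exclude the others. If nobody vetoes, then vetoing is expensive and shading is profitable, and we have no budget with which to compensate a vetoer.

We therefore divide the veto into many small levels and pay a small bonus to the player with the highest level, as in Basu's traveler's dilemma [3]. The use of small steps, together with rare lotteries that elicit preferences, comes from Abreu and Matsushima [1]. Our argument differs in what unravels. We show that the levels rise to a full veto *in every player's worst case*, while almost all types end up at level zero.

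## 2 Model

There are $n\ge2$ players and a set $X$ of $d$ allocations, one of which is the status quo $x_0$. The valuation of player $i$ belongs to a nonempty compact set $V_i$ of functions $v\colon X\to[-1,1]$ with $v(x_0)=0$. We write $V=\prod_iV_i$ and measure distances in the supremum norm $|\cdot|$. An *outcome* is a pair $(x,p)\in X\times\mathbb R^n$, and it gives player $i$ with valuation $v$ the utility $u_i((x,p),v)=v(x)-p_i$. Lotteries are evaluated by their expectation.

**Definition 1 (Acceptable rule).** A Borel map $f$ from $V$ to outcomes is *acceptable* if for every $v\in V$ the payments in $f(v)$ have a nonnegative sum and $u_i(f(v),v_i)\ge0$ for all $i$.

An acceptable rule takes values in the compact convex set
$$Y=\Delta(X)\times\Big\{p:\ p_i\le1\text{ for all }i,\ \textstyle\sum_ip_i\ge0\Big\}.$$
On $Y$, all utilities lie in $[-2,n]$.

### 2.1 Type ambiguity

A *type space* consists of nonempty sets $T_1,\dots,T_n$. Each type $t\in T_i$ has a valuation $v(t)\in V_i$ and a nonempty set $P(t)$ of priors on $T_{-i}$, called his *information* [11].

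Priors are finitely additive and defined on all subsets, so strategies need not be measurable in the type. A countably additive prior is represented by the set of its finitely additive extensions. In the model of [16], $P(t)$ consists of all priors on the profiles that $t$ considers possible.

**Definition 2 ($\delta$-ambiguity).** A type space is *$\delta$-ambiguous* if each $T_i$ is partitioned into *cells* such that:

- **(a)** Types in the same cell have the same information.
- **(b)** Each $P(t)$ is closed under taking images by *reshuffles*. A reshuffle is a map $T_{-i}\to T_{-i}$ that keeps every coordinate within its cell.
- **(c)** The valuations of the types in each cell form a convex set of diameter at least $\delta$.

**Example 3.** Complete ignorance over convex sets $V_i$ of diameter at least $\delta$ is the case of one cell per player. More generally, we may take any partition model whose state space is a union of products of cells satisfying (c).

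For an almost Bayesian example, start with a finite Harsanyi type space. Replace each type by a cell whose valuations form a segment of length $\delta$. Let his information be all the priors that give the cells their original probabilities.

### 2.2 Equilibria under ambiguity

A *mechanism* maps profiles of messages to lotteries over outcomes. A strategy assigns a mixed message, that is, a Borel probability measure on messages, to each type. Fix the strategies of the others. The *worst-case value* of a mixed message for type $t$ is the infimum of its expected utility over $P(t)$. As in [16], the infimum is taken after averaging over the player's own randomization, so he may hedge.

**Definition 4 (MIN-NE).** A strategy profile is a *MIN-NE* if every type maximizes his worst-case value. It is *strict* if every type has a unique maximizer among all mixed messages.

A preference *refines MIN* if a higher worst-case value is always strictly preferred. MINthenMAX is one example. An equilibrium under such preferences is a MIN-NE, and a strict MIN-NE is an equilibrium under all of them. Hence a unique and strict MIN-NE is the unique equilibrium whichever refinement each type follows.

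## 3 Implementation in unique equilibrium

**Theorem 5.** *Let $f$ be an acceptable rule, let $\delta>0$ and $\varepsilon\in(0,1)$, and let $\nu$ be a Borel probability measure on $V$. There is a mechanism, with a designated "sincere" message for each valuation, such that:*

1. *In every $\delta$-ambiguous type space, sincere play is the unique MIN-NE, and it is strict.*
2. *Under sincere play the outcome is exactly $f(v)$ with probability at least $1-\varepsilon$, over $v\sim\nu$ and the lotteries of the mechanism.*
3. *The realized payments always have a nonnegative sum.*
4. *A sincere player has expected utility greater than $-\varepsilon$ against every profile of messages of the others.*

The measure $\nu$ serves only to measure the error. It need not be related to anybody's beliefs.

### 3.1 The mechanism

Set
$$\beta=\frac{\varepsilon}{15},\quad \theta=\frac\beta2,\quad K=\Big\lceil\frac n\beta\Big\rceil,\quad \zeta=\frac\beta K,\quad \lambda=\frac{\theta}{8n},\quad B=3n.$$
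The mechanism also depends on a Borel map $g\colon V\to Y$, nonempty closed sets $C_i\subseteq V_i$, a width $w>0$, a fine $F\in\{0,10\beta\}$, and a number $\kappa$ with
$$0<\kappa\le\frac{\lambda}{2d}\,\min\Big\{\theta,\frac{w}{8K}\Big\}^2.\tag{1}$$

**Messages.** Player $i$ sends $(b_i,r_i,\ell_i)\in V_i\times V_i\times\{0,\dots,K\}$, consisting of a *bid*, a *report* and a *level*. Level $K$ is a *veto*. We write $m_i=\max_{j\ne i}\ell_j$. For $r\in V_i$ let
$$L(r)=\min\big\{K,\ \lfloor 2K\operatorname{dist}(r,C_i)/w\rfloor\big\}.$$
The *sincere* message of valuation $v$ is $(v,v,L(v))$.

A report is *flagged* if its distance from $C_i$ is at least $3w/4$. A flagged report has $L(r)=K$. A valuation, or a type who has it, is *marked* if its distance from $C_i$ is at least $w$.

**Tests.** For $z\in\mathbb R^X$, let $\bar z$ and $\|z\|^2$ be the mean and the variance of $z(x)$ for uniform $x$. If $z(x_0)=0$ then $\|z\|^2\ge|z|^2/(2d)$.

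To *test* a bid or report $z$, choose allocation $x$ with probability $(2+z(x)-\bar z)/(2d)$ and charge its author $\|z\|^2/4$. This is a quadratic scoring rule: an author with valuation $v$ has expected utility
$$\bar v+\tfrac14\|v\|^2-\tfrac14\|z-v\|^2.$$

**Approval.** To put $y\in Y$ up for *approval*, draw $\xi$ uniformly from $[0,\theta]$. Player $j$ is said to *object* if $u_j(y,r_j)<-\xi$. If nobody objects, $y$ is carried out. Otherwise the status quo is kept, and if there is exactly one objector he pays $\xi$.

**Outcome.** With probability $\theta$, one of the $2n$ bids and reports is chosen uniformly and tested. If there is no test, $g(b)$ is put up for approval with probability $1-\max_j\ell_j/K$, and otherwise the status quo is kept.

In all cases, player $i$ also receives $\pi(\ell_i,m_i)$, pays $c(r_i,\ell_i)$, and pays $F$ if some other player's report is flagged. Here
$$\pi(\ell,m)=\begin{cases}\zeta\ell+\beta\,\mathbf 1[\ell>m]-2\beta\,\mathbf 1[m>0]& m<K,\\ -3\beta& m=K,\end{cases}$$
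$$c(r,\ell)=\begin{cases}\kappa\,(L(r)-\ell)/K&\ell\le L(r),\\ \eta_{\ell-L(r)}&\ell>L(r),\end{cases}\qquad \eta_\alpha=\frac\kappa K\Big(\frac{\zeta}{2B}\Big)^{K+1-\alpha}\quad(1\le\alpha\le K+1).$$
Thus $0\le c\le\kappa$, and $c(r,\ell)=0$ exactly when $\ell=L(r)$.

### 3.2 Payoffs

Suppose that player $i$ has valuation $v$ and sends $a=(b,r,\ell)$, and write $m=m_i$. His expected utility is
$$U=e-\mathrm{Loss}_v(a)-F\cdot\mathbf 1[\text{another report is flagged}]+G,\tag{2}$$
where
$$\mathrm{Loss}_v(a)=\lambda\|b-v\|^2+\lambda\|r-v\|^2+c(r,\ell),$$
$$G=(1-\theta)\Big(1-\frac{\max\{\ell,m\}}K\Big)D+\pi(\ell,m).$$
The term $e\in[-\theta,\theta]$ is what the tests would contribute if $b=r=v$. It does not depend on $a$. The term $D\in[-2,n]$ is his expected utility from the approval stage, given that it is reached. It does not depend on the levels. The loss vanishes only at the sincere message.

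**Lemma 6.**

1. *If $m=K$ then $G=-3\beta$. If $m<K$, changing $a$ changes $G$ by at most $B$.*
2. *If $\ell\le m<K$, raising $\ell$ by one raises $G$ by at least $\zeta$.*
3. *Replacing $r$ by $v$ never lowers $D$, and $D\ge-\theta-|r-v|$.*
4. *The mechanism has properties 3 and 4 of Theorem 5.*

*Proof.* (1) The first claim is immediate. For $m<K$, the first term of $G$ varies by at most $n+2$ and the second by at most $2\beta$.

(2) If $\ell<m$, only the term $\zeta\ell$ changes. If $\ell=m$, the player also gains the bonus $\beta$ and loses at most $n/K\le\beta$.

(3) Fix $\xi$ and the proposal $y$. If another player objects, player $i$ gets $0$ whatever he reports. Otherwise his report selects between $u_i(y,v)$ and $-\xi$, and $r=v$ selects the larger. If he does not object, then $u_i(y,v)\ge-\xi-|r-v|$.

(4) For the budget it suffices to show that $\sum_i\pi(\ell_i,m_i)\le0$. If no level is positive, all terms vanish. If exactly one is positive, that player gets at most $2\beta$ and every other player at most $-2\beta$. If two or more are positive, every term is at most $0$. Finally, a sincere player gets at least $-\theta-10\beta-\theta-3\beta=-14\beta>-\varepsilon$. ∎

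Call a message *accurate* for $v$ if $|r-v|\le\min\{\theta,w/(8K)\}$.

**Lemma 7.** *A mixed message that maximizes the worst-case value is almost surely accurate. Accurate messages have the following properties.*

1. *They give $D\ge-\beta$ against all messages of the others.*
2. *If $r,r'$ are accurate for the same valuation, then $|L(r)-L(r')|\le1$. If also $L(r)<K$, then $r'$ is not flagged.*
3. *An accurate report of a marked valuation is flagged.*

*Proof.* By (1), an inaccurate message has $\lambda\|r-v\|^2>\kappa$. Replacing $r$ by $v$ then strictly lowers the loss, by an amount that does not depend on the others. It does not lower $G$, by Lemma 6(3). This proves the first claim.

Property 1 also follows from Lemma 6(3). Two accurate reports are within $w/(4K)$ of each other, and $L(r)<K$ means $\operatorname{dist}(r,C_i)<w/2$. This gives property 2. An accurate report of a marked valuation is at distance at least $7w/8$ from $C_i$, which gives property 3. ∎

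### 3.3 The equilibrium

The next proposition is the core of the theorem.

**Proposition 8.** *Let $g$ be continuous and $F=10\beta$. There is $\rho>0$, independent of the sets $C_i$ and of $w$, such that the following holds whenever $\kappa\le\rho$ satisfies (1). Suppose that a type space satisfies (a) and (b), and that for every type $t$ his cell contains a marked type with valuation within $\rho$ of $v(t)$. Then sincere play is the unique MIN-NE, and it is strict.*

**Proof sketch.** (The complete proof is in Appendix A.) In an equilibrium, each type best-responds to one of his worst-case priors. We show by induction on $k$ that under each of these priors $m\ge k$ almost surely.

Given this for $k$, a type who still plays a level at most $k$ must be nearly certain of a veto. He therefore bids nearly sincerely, and so does a nearby marked type in his cell. The rapid growth of the costs $\eta_\alpha$ keeps the first type at levels at most $k+2$. The marked type plays at least $k+1$, and he triggers the fine. So he is strictly worse to face, and no worst-case prior gives weight to profiles consisting only of types of the first kind.

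At $k=K$ everyone best-responds to a sure veto, and only the loss matters. ∎

It remains to make the marked valuations both rare and well spread.

**Lemma 9.** *Let $h>0$, $N=\lceil3nd/\varepsilon\rceil$ and $w=h/(4N)$. There are nonempty closed sets $C_i\subseteq V_i$ with $\nu(\prod_iC_i)\ge1-\varepsilon/3$ such that marked valuations fill at least a $1/(4N)$ fraction of every segment in $V_i$ of length at least $h$.*

The proof is in Appendix B.

**Proof of Theorem 5.** By Lusin's theorem, there is a compact set $S\subseteq V$ with $\nu(S)\ge1-\varepsilon/3$ such that $f|_S$ is continuous. Extend $f|_S$ by Tietze's theorem and project onto $Y$. This gives a continuous $g\colon V\to Y$ that agrees with $f$ on $S$.

Take $F=10\beta$, and take $\rho$ from Proposition 8. Apply Lemma 9 with $h=\min\{\rho,\delta/3\}$, and choose $\kappa\le\rho$ satisfying (1).

By (c), every valuation in a cell is an endpoint of a segment of length $h$ that consists of valuations of the same cell. This segment contains a marked valuation. So Proposition 8 gives property 1.

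Let $v\in S\cap\prod_iC_i$. Under sincere play all levels are $0$, no report is flagged, and $\pi$ and $c$ vanish. With probability $1-\theta$ the outcome $f(v)$ is proposed, and nobody objects because $f$ is acceptable. The total probability of error is at most $2\varepsilon/3+\theta<\varepsilon$. This is property 2. Properties 3 and 4 are Lemma 6(4). ∎

Uniqueness does not rest on an integer game. Suppose that a finite type space satisfies the hypothesis of Proposition 8. We may then restrict bids and reports to the valuations that occur. The mechanism becomes finite, and the proof is unchanged.

## 4 Private goods

Definition 2 allows a prior to concentrate on a single point of a cell. For private goods, much less is needed.

An environment has *private goods with free disposal* if allocations are vectors $(x_1,\dots,x_n)$, valuations in $V_i$ depend only on $x_i$, and $X$ is closed under replacing any coordinate by an empty bundle. The status quo may include endowments, so this covers exchanges as well as auctions.

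**Theorem 10.** *For private goods with free disposal, the mechanism in Theorem 5 can be chosen so that property 1 also holds in every type space of the following two kinds.*

- ***Neighborhoods of a prior.** Each $V_i$ is convex with diameter at least $\delta$, and $T_i=V_i$. All types of player $i$ have the same information. It contains some prior together with all its images under Borel maps that move each valuation by at most $\delta$.*
- ***Bounded densities.** Each $T_i$ is a finite disjoint union of cells, each a copy of a segment in $V_i$ of length at least $\delta$. Types in a cell have the same information. It consists of all priors whose marginal on cell profiles lies in a given set and under which, given the cells, the types are independent with densities at most $\Lambda$ relative to the uniform distributions. Here $\Lambda\ge4\lceil3nd/\varepsilon\rceil$.*

The first kind includes Wasserstein and Prokhorov balls of radius $\delta$ around the prior of the independent private values model.

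**Proof sketch.** (The complete proof is in Appendix C.) We modify the tests so that everyone but the author receives the empty bundle. A player's payoff from the tests then does not depend on the others' messages.

Call a type *quiet* if, under some prior of his, a veto by an opponent is nearly certain. This depends only on his information. Quiet marked types veto. If some types are not quiet, then one who plays the lowest level among them gains by raising it. Hence all types are quiet, every marked type vetoes, and only the loss matters. ∎

## 5 Bilateral trade

Let a seller and a buyer have values $v_s,v_b\in[0,1]$. The rule that trades at price $(v_s+v_b)/2$ exactly when $v_b\ge v_s$ is acceptable.

**Corollary 11.** *Fix $\delta>0$, $\varepsilon\in(0,1)$ and a distribution $\nu$ of the values. There is a mechanism that never runs a deficit and has a unique MINthenMAX equilibrium in every $\delta$-ambiguous type space. In this equilibrium, with probability at least $1-\varepsilon$ under $\nu$, the item is traded exactly when $v_b\ge v_s$, at price $(v_s+v_b)/2$. At every pair of values, each trader has expected utility greater than $-\varepsilon$.*

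Thus the two-price bound for price announcements [16] does not extend to mechanisms that use lotteries and relax individual rationality by $\varepsilon$.

Other acceptable rules give other applications. In a single-item auction with values in $[0,1]$, we may charge the highest bidder his value. The expected revenue under $\nu$ is then within $\varepsilon$ of the full surplus. For a public project, we may build exactly when the values cover the cost, and share the cost in proportion to the values.

The two approximations in Theorem 5 cannot simply be dropped. We first consider participation. Suppose that each trader has a message that enforces the status quo at no cost to him, and that there is never a deficit. Then it is a MIN-NE for both traders always to send it. So uniqueness requires either committed participation or a subsidy. By property 4, paying $\varepsilon$ to each player who does not opt out makes opting out strictly dominated, and so preserves uniqueness.

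Next we consider the probability of error.

**Proposition 12.** *Consider a MIN-NE of a mechanism whose payments have absolute value at most $R$, where $R\ge n$, and let $f$ be acceptable. Let $t,t'\in T_i$ have the same information $P$ and valuations $v,v'$. Put*
$$\Delta=\inf_{\mu\in P}\int u_i(f(v',v_{-i}),v)\,d\mu-\inf_{\mu\in P}\int u_i(f(v,v_{-i}),v)\,d\mu.$$
*Let $q$ be the supremum, over these two types and over $\mu\in P$, of the probability that the outcome is not the one prescribed by $f$. Then $q\ge\Delta/(6R)$.*

*Proof.* An error changes a utility by at most $1+R+n\le3R$. So the equilibrium value of $t$ is at most the second infimum plus $3Rq$. Imitating $t'$ gives him at least the first infimum minus $3Rq$. ∎

For example, take buyers with values $0.9$ and $0.7$ who know that $v_s\le0.5$. For the rule above, $\Delta=0.1$. So some prior in $P$ must make errors likely, however rare they are under $\nu$.

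If every prior in $P$ is bounded by $\Lambda\mu_0$, one of the two buyers faces an error probability of at least $\Delta/(6R\Lambda)$ under $\mu_0$. This is the same dependence on $\Lambda$ as in Theorem 10. If every prior in $P$ is close to $\mu_0$ in total variation, errors remain likely under $\mu_0$ for one of the two. The ambiguity in Theorem 5 may be small in the distance between valuations, but total variation cannot replace that distance.

## 6 Summary and future directions

We showed that in quasi-linear environments with private values, any $\delta$-ambiguity lets the designer approximately implement every acceptable rule in a unique and strict equilibrium. He needs to know $\delta$, but not the players' beliefs or the refinement of MIN that they follow. Thus neither the multiplicity of MIN equilibria nor the possible non-existence of MINthenMAX equilibria [16] obstructs approximate mechanism design.

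The result can also be read as a caution about the decision model. A pessimistic player who is unsure only about the last digits of his opponents' values can lose almost all of his information rent. Three questions remain open.

**Optimism.** Our players put all the weight on the worst case. We do not know whether uniqueness survives under Hurwicz preferences with a fixed positive weight on the best case.

**Size of the incentives.** The cost $\eta_1$ is exponentially small in $1/\varepsilon$. It would be useful to know whether incentives polynomial in $\varepsilon$ and $\delta$ suffice.

**Interdependent values.** The tests and the approval stage both require a player to know his own valuation. Extending the theorem beyond private values needs a replacement for each.

## A Proof of Proposition 8 (The equilibrium)

**Choice of $\rho$.** Since $g$ is continuous and $\xi$ has a density, each player's $D$ is a continuous function of his valuation and of all the bids and reports. Its domain is compact. So there is $\tau>0$ with the following property, for all players $i\ne j$ and all $v\in V_j$. If $\lambda\|b_j-v\|^2+\lambda\|r_j-v\|^2\le\tau$, then replacing $(b_j,r_j)$ by $(v,v)$ changes player $i$'s $D$ by at most $\beta/2$.

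Put $\rho=\tau\beta/(6(n+2))$. Markov's inequality gives:

> $(\ast)$ If player $j$'s mixed message has $\mathbb E\,\mathrm{Loss}_v\le3\rho$, then replacing his bid and report by $(v,v)$ changes any other player's $D$ by at most $\beta$ in expected absolute value.

**Sincere play is a strict MIN-NE.** Fix a type $t$ of player $i$, let the others be sincere, and fix $j\ne i$. In each profile with no flagged report, replace $t_j$ by a marked type from his cell. Leave the other profiles unchanged. This is a reshuffle, and after it some opponent vetoes in every profile.

The reshuffle does not raise the payoff of the sincere message. In a changed profile, that payoff was at least $-\theta-4\beta$ before the change and is at most $\theta-13\beta$ after it.

Let $\mu\in P(t)$ have image $\mu'\in P(t)$, and let $\sigma$ be any mixed message. By (2) and Lemma 6(1),
$$U(\sigma,\mu')=U(\text{sincere},\mu')-\mathbb E_\sigma\mathrm{Loss}\le U(\text{sincere},\mu)-\mathbb E_\sigma\mathrm{Loss}.$$
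Taking the infimum over $\mu$ shows that every other mixed message has a strictly lower worst-case value.

**Worst-case priors.** Now fix any MIN-NE. Let $\sigma_t$ be the mixed message of type $t$ and $W(t)$ its worst-case value.

Replace each $P(t)$ by its weak\*-closed convex hull, which is compact. This changes no worst-case value. It preserves (a), and it preserves (b) because taking images is linear and weak\*-continuous.

We use the following case of Fan's minimax theorem [10]. Consider a real function on the product of a convex set and a compact convex set. If it is affine in each variable and continuous in the second, then $\sup\min=\min\sup$.

It follows that there is $\mu_t\in P(t)$ against which no mixed message earns more than $W(t)$. Since $\sigma_t$ earns at least $W(t)$ against every prior in $P(t)$, we conclude that:

- $\sigma_t$ is a best response to $\mu_t$, with expected utility $W(t)$;
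- $\mu_t$ minimizes the expected utility of $\sigma_t$ over $P(t)$.

The integrals with respect to $\sigma_t$ and $\mu_t$ commute. Indeed, the only term of (2) that depends on both the player's message and the others' messages is $G$. It is uniformly continuous in the player's message, uniformly over the others' messages. Hence $\sigma_t$-almost every message is optimal against $\mu_t$. By Lemma 7, almost every message is also accurate.

We prove the following statement by induction on $k=0,\dots,K$.

> $(H_k)$ For every type $t$, the event $m<k$ has probability zero under $\mu_t$ and the equilibrium strategies.

The statement $(H_0)$ is trivial. Assume $(H_k)$ for some $k<K$. Say that a type *lags* if he plays a level at most $k$ with positive probability.

**Lemma 13.** *Assume $(H_k)$ with $k<K$, and let $t$ be a lagging type with valuation $v$.*

1. *Type $t$ is not marked. Almost surely his report is not flagged and his level is at most $k+2$.*
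2. *If $t'$ is in the cell of $t$ and $|v(t')-v|\le\rho$, then $\mathbb E_{\sigma_{t'}}\mathrm{Loss}_v\le3\rho$. This includes the case $t'=t$.*

*Proof.* Let $s$ be the probability of $m<K$ under $\mu_t$. Choose an accurate message $(b,r,\ell)$ with $\ell\le k$ that is optimal against $\mu_t$. By $(H_k)$ and Lemma 6(1)–(2), raising $\ell$ by one raises the expectation of $G$ by at least $\zeta s$. Optimality gives
$$\zeta s\le c(r,\ell+1)-c(r,\ell).$$
The right side is negative when $\ell<L(r)$. Hence $\alpha=\ell-L(r)$ is nonnegative, and $\zeta s\le\eta_{\alpha+1}$. Since $\alpha\le K-1$, we get
$$Bs\le\tfrac12\eta_{\alpha+2}\le\kappa\le\rho.\tag{3}$$
Also $L(r)\le k<K$. By Lemma 7, no accurate report of $t$ is flagged, and $t$ is not marked.

Let $(b',r',\ell')$ be any accurate optimal message. Compare it with the sincere message, whose loss is zero. By Lemma 6(1) and (3),
$$c(r',\ell')\le Bs<\eta_{\alpha+2}.$$
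Therefore
$$\ell'\le L(r')+\alpha+1\le L(r)+\alpha+2=\ell+2\le k+2.$$
This proves part 1.

For part 2, changing the valuation by at most $\rho$ changes every utility by at most $\rho$. The two types have the same information, so $W(t')\ge W(t)-\rho$. Write $U_v(\cdot,\mu_t)$ for expected utility with valuation $v$. Since $\mu_t\in P(t')$,
$$U_v(\sigma_{t'},\mu_t)\ge W(t')-\rho\ge W(t)-2\rho\ge U_v(\text{sincere},\mu_t)-2\rho.$$
On the other hand, (2) and Lemma 6(1) give
$$U_v(\sigma_{t'},\mu_t)\le U_v(\text{sincere},\mu_t)-\mathbb E_{\sigma_{t'}}\mathrm{Loss}_v+Bs.$$
These two inequalities and (3) prove part 2. ∎

**The induction step.** Fix a type $t_i$ and an opponent $j$. Consider a profile $t_{-i}$ in which all the opponents lag. Let $v=v(t_j)$, and let $t'_j$ be a marked type in the cell of $t_j$ whose valuation is within $\rho$ of $v$.

By Lemma 13(1), $t'_j$ does not lag. So almost surely $t'_j$ plays a level at least $k+1$, while $t_j$ plays a level at most $k+2$. We bound the change in the expected utility of $\sigma_{t_i}$ when $t'_j$ replaces $t_j$, term by term in (2).

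- Player $i$'s own loss does not change.
- Before the replacement no opponent's report is flagged, and after it $j$'s report is. The fine contributes $-10\beta$.
- The term $e$ rises by at most $2\theta=\beta$.
- The term $\pi$ lies in $[-3\beta,2\beta]$, so it rises by at most $5\beta$.
- For the first term of $G$, replace the bids and reports of both $t_j$ and $t'_j$ by $(v,v)$. By Lemma 13(2) and $(\ast)$, the total error is at most $2\beta$. Now $D$ is the same in both profiles, and $-\beta\le D\le n$ by Lemma 7(1). Player $j$'s level falls by at most one, so the coefficient of $D$ rises by at most $1/K$. It falls by at most $1$. The product therefore rises by at most $\max\{n/K,\beta\}=\beta$.

The total change is at most $-10\beta+\beta+5\beta+2\beta+\beta=-\beta$.

Make this replacement in every profile in which all the opponents lag, and leave the other profiles unchanged. This is a reshuffle. Since $\mu_{t_i}$ minimizes the expected utility of $\sigma_{t_i}$, it must give those profiles probability zero. In every other profile, $m\ge k+1$ almost surely. This proves $(H_{k+1})$.

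**Conclusion.** By $(H_K)$ and Lemma 6(1), the expected utility of a message against $\mu_t$ is a constant minus its loss. So $\sigma_t$ is the sincere message. ∎

## B Proof of Lemma 9 (Marked valuations)

For $k=0,\dots,N-1$ let
$$O_k=\bigcup_{z\in\mathbb Z}\Big(hz+\frac{hk}N,\ hz+\frac{h(k+1)}N\Big).$$
These open sets are disjoint. A profile $v\in V$ has $nd$ coordinates, so it has a coordinate in $O_k$ for at most $nd$ values of $k$. By averaging, there is a $k$ for which this event has $\nu$-probability at most $nd/N\le\varepsilon/3$.

Let $C_i$ be the set of valuations in $V_i$ with no coordinate in $O_k$. These sets are closed. Their product has measure at least $1-\varepsilon/3$, so they are nonempty.

A valuation with a coordinate in the middle half of a component of $O_k$ is at distance at least $h/(4N)=w$ from $C_i$, and so it is marked. Along a segment of length $H\ge h$, some coordinate moves affinely through an interval of length $H$. This interval contains $\lfloor H/h\rfloor\ge H/(2h)$ non-overlapping intervals of length $h$. In each of them the middle halves have total length $h/(2N)$. The marked fraction is therefore at least $1/(4N)$. ∎

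## C Proof of Theorem 10 (Private goods)

Take $g=f$ and $F=0$. Take $C_i$ and $w$ from Lemma 9 with $h=\delta/3$, and any $\kappa$ satisfying (1). In each test, after drawing $x$, give every player other than the author the empty bundle.

The author's utility is unchanged, and the term $e$ in (2) now depends only on the player's own valuation. Lemmas 6 and 7 remain valid, and properties 2–4 of Theorem 5 follow as before.

**The property of the type spaces that we use.** Let $Q$ be a set of types such that, for each player, membership in $Q$ depends only on a type's information. Fix a type $t$, and let $E$ be the set of opponent profiles that contain no type from $Q$. We claim:

> $(S)$ For every $\mu\in P(t)$ there is $\mu'\in P(t)$ that agrees with $\mu$ on all subsets of $E$, and under which almost every profile outside $E$ contains a marked type from $Q$.

In a $\delta$-ambiguous space, reshuffle each type in $Q$ to a marked type in his cell.

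For neighborhoods of a prior, $Q$ contains all or none of each player's types. So $E$ is either everything or empty. In the first case take $\mu'=\mu$. In the second, note that every valuation is within $\delta/3$ of a marked one. Using a finite $\delta/3$-net, we obtain a Borel map that sends each valuation to a marked one within distance $\delta$. Let $\mu'$ be the image of the central prior under this map.

For bounded densities, $Q$ is a union of cells. On each cell profile outside $E$, replace the conditional distributions by the uniform distributions on the marked parts of the cells. By Lemma 9, their densities are at most $4N\le\Lambda$. This proves $(S)$.

**Notation.** Put $G^+=G+3\beta$. It vanishes when $m=K$. It is nonnegative for accurate messages, since $D\ge-\beta$ and $\pi\ge-2\beta$ when $m<K$.

Fix a MIN-NE, and write $\underline{\mathbb E}_t$ for the infimum of expectations over $P(t)$. Up to a constant, the worst-case value of a mixed message $\sigma$ is
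$$\underline{\mathbb E}_t[G^+(\sigma)]-\mathbb E_\sigma\mathrm{Loss}.$$
Let $I(t)=\underline{\mathbb E}_t\big[\mathbf 1[m<K]\big]$ and $\iota=\kappa/(2BK)$, so that $\eta_K=\zeta\iota$. Call $t$ *quiet* if $I(t)\le\iota$. For each player this depends only on the type's information, so $(S)$ applies to the set $Q$ of quiet types.

**Step 1: A quiet marked type vetoes almost surely.** A veto gives $G^+=\gamma(m)$, where $\gamma(0)=5\beta$, $\gamma(K)=0$, and $\gamma(m)=3\beta$ otherwise. Any other message gives
$$G^+\le\gamma(m)+n\,\mathbf 1[m<K]\le\Big(1+\frac n{3\beta}\Big)\gamma(m).$$
Suppose that the type's mixed message $\sigma$ refrains from vetoing with probability $p>0$. Since $\underline{\mathbb E}_t[\gamma]\le5\beta I(t)$,
$$\underline{\mathbb E}_t[G^+(\sigma)]\le\Big(1+\frac{pn}{3\beta}\Big)\underline{\mathbb E}_t[\gamma]\le\underline{\mathbb E}_t[\gamma]+2pn\iota.$$
By Lemma 7(3), his expected loss is at least $p\kappa/K=6pn\iota$. So his sincere message, which is a veto, is strictly better. This is a contradiction.

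**Step 2: All types are quiet.** Suppose not. Let $k$ be the lowest level that any non-quiet type plays with positive probability. Let $t$ be a non-quiet type whose mixed message $\sigma$ plays $k$ with probability $p>0$.

For $\mu\in P(t)$, take $\mu'$ from $(S)$. On $E$ we have $m\ge k$ almost surely. Outside $E$, by Step 1, we have $m=K$ almost surely under $\mu'$. If $k=K$, this gives $I(t)=0$, which is impossible. So $k<K$.

Let $\sigma'$ be obtained from $\sigma$ by raising level $k$ to $k+1$. It is still almost surely accurate. With expectations taken also over the opponents' messages,
$$\begin{aligned}\int G^+(\sigma')\,d\mu&\ge\int_EG^+(\sigma')\,d\mu=\int G^+(\sigma')\,d\mu'\\&\ge\int G^+(\sigma)\,d\mu'+p\zeta\Pr\nolimits_{\mu'}[m<K]\\&\ge\underline{\mathbb E}_t[G^+(\sigma)]+p\zeta I(t).\end{aligned}$$
The first line uses $G^+\ge0$ and the choice of $\mu'$. The second uses Lemma 6(2).

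This holds for every $\mu\in P(t)$. The expected loss rises by at most $p\eta_K=p\zeta\iota<p\zeta I(t)$. So $\sigma'$ is strictly better than $\sigma$, a contradiction.

**Step 3: Play is sincere.** By Steps 1 and 2, all marked types veto. Consider any strategy profile with this property, and apply $(S)$ with $Q$ the set of all types. Every type then has a prior under which $m=K$ almost surely. Hence $\underline{\mathbb E}_t[G^+(\sigma)]\le0$ for every $\sigma$.

The sincere message has $G^+\ge0$, and it is the only message with zero loss. So it is the unique maximizer of the worst-case value, and every MIN-NE is sincere. Marked types also veto under sincere play, so the same argument shows that sincere play is a strict MIN-NE. ∎
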